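# Leader Selection in Multi-Agent Networks with Directed Switching Topologies: Distinguishing One Leader from All but Eleven Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, He, Tang and Zhang asked for the fewest leaders that ensure tracking in a linear multi-agent network with given topology-dependent dwell times (TDDT), and gave a greedy algorithm with an instance-dependent bound. We determine how good a worst-case bound can be when the directed topologies are listed in the input, may occur in any order, and all numbers are written in binary. First, for $N$ first-order agents on unweighted acyclic topologies, it is NP-hard to tell whether one leader suffices or at least $N-11$ are needed. Second, for first-order agents the ratio $N-1$ is attainable in polynomial time, and for weighted topologies it is exactly optimal unless P = NP. Third, for every fixed $\alpha\in(0,1)$, distinguishing $N^\alpha$ leaders from $(1-\alpha)N$ remains NP-hard when an exact stability test is supplied. Finally, we give a gap of $N^{1-\alpha}$ with only three topologies, and a network where one leader suffices but mode-dependent quadratic Lyapunov certificates need at least $N-1$.

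**Index Terms**—Leader selection, multi-agent networks, switching topologies, hardness of approximation.

## I. INTRODUCTION

In a leader-follower multi-agent network, a few agents measure a reference signal and the others rely on their neighbors. Access to the reference is costly, so one wants as few leaders as possible. Chen, He, Tang and Zhang [1] formulated this problem for linear agents whose directed topology switches under given TDDT. They analyzed a greedy algorithm through the submodularity ratio of a surrogate metric. They also noticed that it is conservative: in their six-agent example it selects three leaders where two suffice. This leaves open whether a better metric, certificate or algorithm can come close to the true minimum.

For fixed dynamics, three lower bounds are closest to this question; see [2] for a recent survey of the area. First, the fewest actuated nodes that give controllability cannot be approximated within $c\log N$, for some $c>0$, unless P = NP. A greedy algorithm matches this order [3]. Second, minimal reachability cannot be approximated within $2^{\Omega(\log^{1-\delta}N)}$, for any $\delta\in(0,1)$, unless NP has randomized quasi-polynomial algorithms [4]. Third, choosing leaders to maximize the smallest eigenvalue of the grounded Laplacian is NP-hard [5].

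Under switching, selection methods exist for link noise [6], structural controllability [7], and one pinned node with a periodic schedule [8]. The method of [1] builds on the dwell-time conditions of [9]. Stability analysis of a given switched system is NP-hard [10], and related boundedness questions are undecidable [11], [12]. However, disjoint copies of a hard stability instance force only one leader per copy. Such a reduction also says nothing about selection once stability can be tested. We know of no published inapproximability bound for the problem of [1].

In this paper, we show that selecting every agent is essentially the best polynomial-time method in the worst case. The main difficulty is to make *every* set of twelve followers carry a hard instance. These copies overlap and must be built from links of unit weight. In the stable case they must also remain stable however the switching signal interleaves them.

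Write $k^*$ for the minimum number of leaders. Our contributions, stated for first-order agents and the input model of Section III, are as follows.

- We construct networks whose feasible leader sets are prescribed by a Boolean formula, apart from sets that leave only boundedly many followers (Theorem 1).
- It is NP-hard to distinguish $k^*=1$ from $k^*\ge N-11$ (Theorem 2). Unless P = NP, the best polynomial-time ratio lies between $N-11$ and $N-1$, and equals $N-1$ when link weights are allowed (Proposition 1 and Corollary 1).
- For fixed $\alpha\in(0,1)$, distinguishing $k^*\le N^\alpha$ from $k^*\ge(1-\alpha)N$ is NP-hard even with an exact feasibility test (Theorem 3).
- These reductions use polynomially many topologies and exponentially small stability margins. We therefore also give a gap of $N^{1-\alpha}$ with three topologies and no fine tuning (Proposition 2). Unconditionally, the matrix inequalities of [1] can require at least $N-1$ leaders when $k^*=1$ (Proposition 3).

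Several ingredients are borrowed. Encoding constraints by products of primes is the classical idea behind the hardness of Subset Product [13]. Amplifying the gap of a monotone minimization problem with dispersers is due to Umans [14]. Proposition 2 adapts the clause automaton of [10]. Proposition 3 is in the spirit of the negative results on Lyapunov functions in [15], [16].

Section II collects preliminaries and Section III states the problem. Section IV proves the lower bounds. Section V gives the two examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

$\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ the spectral radius, $\mathbf e_i$ a coordinate vector, and $\mathbf 1$ the all-ones vector. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. A matrix is *Metzler* if its off-diagonal entries are nonnegative. If $X\le X'$ are Metzler, then $0\le e^{tX}\le e^{tX'}$ for $t\ge0$. The spectral norm is monotone on nonnegative matrices.

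### B. Algebraic Graph Theory

The agents form the set $\Omega=\{0,1,\dots,N-1\}$, with $N\ge2$, and $V=\Omega\setminus\{0\}$. Agent $i$ *listens to* agent $j$ if $(j,i)$ is a link, and $\mathcal N(i)$ is the set of such $j$. The Laplacian is defined by $(Lx)_i=\sum_{j\in\mathcal N(i)}(x_i-x_j)$. As in [1], digraphs are simple and unweighted unless stated otherwise. In a weighted digraph, each term of this sum carries a positive rational weight.

### C. Satisfiability and Extractors

**Definition 1.** A *marked formula* is a formula in conjunctive normal form with the following properties. Each clause has at most three literals, on distinct variables. Each variable occurs in at most three clauses. Some variables are marked with pairwise distinct agents of $V$.

Its *size* $h\ge2$ is the number of variables plus the number of clauses. It is *satisfiable within* $F\subseteq V$ if it has a satisfying assignment in which the mark of every true marked variable lies in $F$.

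Satisfiability of such formulas without marks is NP-complete [17]. Moreover, suppose a Boolean circuit recognizes an upward-closed family of subsets of $V$. Then one can construct in polynomial time a marked formula that is satisfiable within $F$ exactly when $F$ belongs to the family. To do so, introduce a variable for each gate and express the gates by clauses. Then replace repeated variables by copies joined in a cycle of implications [17], and mark one copy of each input.

**Lemma 1** ([18]). *For every fixed $\alpha\in(0,1)$ there is a constant $c$ with the following property. For all integers $s\ge2b\ge2$ there are sets $\Gamma(z)\subseteq\{0,1\}^b$, $z\in\{0,1\}^s$, of size at most $s^c$ and computable in time polynomial in $s$. Every $F\subseteq\{0,1\}^b$ with $|F|>\alpha2^b$ is disjoint from $\Gamma(z)$ for fewer than $4^b$ strings $z$.*

Indeed, [18] gives an explicit extractor for $s$-bit sources of min-entropy $2b$, with error $\alpha$, seed length $O(\log s)$ and $b$ output bits. Let $\Gamma(z)$ be its set of outputs on $z$. If $4^b$ strings missed $F$, a source uniform on them would give an output at distance more than $\alpha$ from uniform.

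## III. PROBLEM DESCRIPTION

### A. Dynamics

We use the model of [1]. There are $m\ge2$ topologies with Laplacians $L_p$, and

$$\dot x_i=Ax_i+\sum_{j\in\mathcal N_{\sigma(t)}(i)}(x_j-x_i)-d_iK_{\sigma(t)}(x_i-x^*),\qquad \dot x^*=Ax^*. \tag{1}$$

Here $x_i\in\mathbb R^n$. The number $d_i$ is $1$ on the leader set $S$ and $0$ on the follower set $F=\Omega\setminus S$. With $\epsilon_i=x_i-x^*$ and $D=\operatorname{diag}(d_i)$,

$$\dot\epsilon=\mathcal A_{\sigma(t)}\epsilon,\qquad \mathcal A_p=I_N\otimes A-L_p\otimes I_n-D\otimes K_p. \tag{2}$$

A signal $\sigma$ is *admissible* if consecutive topologies differ and each visit to $p$ lasts for a time in $[\tau_p^{\min},\tau_p^{\max}]$, where $0<\tau_p^{\min}\le\tau_p^{\max}<\infty$. The order of the topologies is otherwise free, as in [1, Theorem 1].

### B. Minimal Leader Selection for Tracking

A set $S$ is *feasible* if some gains $K_p$ make every solution of (2) tend to zero under every admissible signal. The problem is

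$$k^*=\min\{|S|:S\text{ is feasible}\}.$$

This is problem $\bar{\mathcal P}1$ of [1] without its optional cap on $|S|$. The set $\Omega$ is always feasible, with $K_p=A+I_n$.

The input consists of the list of topologies, the matrix $A$ and the TDDT ranges, with rational numbers written in binary. An algorithm has *ratio* $R$ if it always returns a feasible set of size at most $Rk^*$.

## IV. THE LOWER BOUNDS FOR LEADER SELECTION

We first construct networks with prescribed feasible sets. We then derive the optimal approximation ratio, and finally treat selection with an exact test.

### A. The Realization of Feasible Leader Sets

**Theorem 1.** *For every integer $r\ge1$ there are a constant $C\ge12$ and an algorithm with the following property. It receives $N\ge2C+2$ and a marked formula $\varphi$ of size $h\le N^r$. In time polynomial in $N$, it outputs a rational $a\in(0,1)$, a list of acyclic digraphs on $\Omega$, and TDDT ranges with integer endpoints. For $A=aI_n$, with any $n$, every feasible set contains agent $0$, and every $S\ni0$ satisfies:*

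*(a) If $\varphi$ is not satisfiable within $F$, then $S$ is feasible with $K_p=I_n$.*

*(b) If $\varphi$ is satisfiable within $F$ and $|F|\ge C$, then some periodic admissible signal gives an unbounded solution for every choice of gains.*

*For inputs with $N\ge2h^{150}$, one can take $C=12$.*

The proof needs three lemmas. The first stores the formula in $2\times2$ matrices.

Number the variables and clauses of $\varphi$ as *stages* $1,\dots,h$. Add a stage $0$, and count stages modulo $h+1$. Each stage has *options*:

- a variable stage has the options true and false;
- a clause stage has the options $0,1,2$, called slacks;
- stage $0$ has a single option.

A *selection* $(o_0,\dots,o_h)$ picks one option at each stage. It is *exact* if, in each clause, the number of true literals plus the slack equals three. Thus an assignment extends to an exact selection if and only if it satisfies $\varphi$.

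A *junction* is a $2\times2$ zero-one matrix with at most one $1$ in each row and column.

**Lemma 2.** *There are $\kappa\in(0,1)$ and $2\times2$ matrices $M_o=\beta_oB_o$, one for each option $o$, with the following properties.*

*(i) $B_o$ has integer entries in $[1,h^{50}]$ and $\det B_o\ge0$. The entries of $M_o$ lie in $[1/(7h^2),2]$. The matrices $B_o$ and the integer $1/\kappa$ are computable in polynomial time, and so is $\ln\beta_o$ to any polynomial number of digits.*

*(ii) Every exact selection has $\rho(M_{o_h}\cdots M_{o_0})=e^{(h+1)\kappa}$.*

*(iii) Declare some options blocked, so that every exact selection contains a blocked option. Let $o^1,\dots,o^k$ be arbitrary options and $J_1,\dots,J_{k-1}$ junctions, with $J_i\ne I$ whenever $o^{i+1}$ is blocked. Then*

$$\|M_{o^k}J_{k-1}M_{o^{k-1}}\cdots J_1M_{o^1}\|\le2e^{-\kappa k}. \tag{3}$$

*Proof.* See Appendix A. ∎

Part (iii) allows any order of stages, and allows coordinates to be swapped or lost between steps. This is what will permit overlapping copies.

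A *linear circuit* has two real inputs, a sequence of gates, and two designated output gates. Each gate uses inputs or earlier gates. An *adder* returns the sum of two distinct predecessors. A *divider* divides one predecessor by a positive integer.

**Lemma 3.** *Let $B$ be a positive integer $2\times2$ matrix, and let $Y\ge2$ and $q\ge1$ be integers. In each case below, one can construct a positive integer $\omega$ and a linear circuit for $x\mapsto Bx/\omega$ whose divisors are at most $Y$.*

*(i) If all entries are at most $Y^{1/3}$, six gates suffice.*

*(ii) If all entries are less than $Y^q$, then $24q^2$ gates suffice.*

*Proof.* See Appendix B. ∎

*The topologies.* Put $Y=\lfloor N/2\rfloor$ and apply Lemma 3 to each $B_o$, obtaining a circuit and an integer $\omega_o$. If $N\ge2h^{150}$, use case (i) and $C=12$. In general $h^{50}\le N^{50r}<Y^{100r}$, so case (ii) applies with $C=24(100r)^2+6$.

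Option $o$ has at most $C$ *roles*: two inputs $u_1,u_2$, two ramps, the gates of its circuit, and two outputs $w_1,w_2$. Create a topology $p$ for every option and every injective placement of its roles in $V$, subject to one restriction. If $o$ sets a marked variable to true, then $u_1$ must be placed at its mark.

Agents of $V$ without a role are *idle*. There are at least $N-1-C\ge Y$ of them. The links are as follows.

- Agent $0$ listens to nobody. Idle agents and inputs listen to agent $0$.
- Ramp $i$ listens to $u_i$. The ramps serve as the inputs of the circuit.
- An adder listens to its two predecessors.
- A divider by $d$ listens to its predecessor and to the first $d$ idle agents.
- Output $w_i$ listens to the $i$th output gate.

This digraph is acyclic. Define $U_p=[\mathbf e_{u_1}\ \mathbf e_{u_2}]$ and $W_p=[\mathbf e_{w_1}\ \mathbf e_{w_2}]$ in $\mathbb R^{V\times2}$.

*The dwell times.* Set

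$$\lambda_o=\omega_o\beta_o,\quad \Lambda=2\max_o\omega_o,\quad \zeta=\frac{\kappa}{4^{C+3}\Lambda Nh^2},\quad \chi=\frac{\kappa}{32Nh^2},\quad a=1-\zeta. \tag{4}$$

By Lemma 2(i), $1/(7h^{52})\le\lambda_o\le\Lambda$. Let $\psi(t)=e^{-\zeta t}t^2/2$. For $t\ge2/\zeta$, the derivative of $\ln\psi$ lies in $[-\zeta,0]$. Since $1/\zeta\ge4^{15}\Lambda h^2$, we also have $\psi(2/\zeta)>\lambda_o>\psi(\zeta^{-2})$. Bisection, evaluating $\ln\psi-\ln\lambda_o$ to accuracy $\zeta$, therefore finds an integer $\tau_o\in[2/\zeta,\zeta^{-2}]$ with

$$|\ln\psi(\tau_o)-\ln\lambda_o|\le2\zeta. \tag{5}$$

Every topology of option $o$ receives the range $[\tau_o,\zeta^{-2}]$. If a digraph is produced more than once, keep the copy with the widest range, which contains the other ranges. There are at most $(3h+1)N^C$ topologies, and all numbers have polynomially many digits.

Let $\Phi_p^S(t)=e^{tX}$, where $X$ is the principal submatrix of $aI-L_p-D$ on $V$. This is the transition matrix on $V$ when $n=1$, $K_p=1$ and $\epsilon_0=0$.

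**Lemma 4.** *Let $p$ belong to option $o$, and let $(S,H)$ be either $(\{0\},I_2)$ or $(\{0,u_1\},\operatorname{diag}(0,1))$. For $t\ge\tau_o$, every entry of*

$$\Phi_p^S(t)-\frac{\psi(t)}{\lambda_o}W_pM_oHU_p^T \tag{6}$$

*has modulus at most $\chi$.*

*Proof.* Put $y=e^{\zeta t}\epsilon$ and assume $\|y(0)\|_\infty\le1$. Then $y_0=0$ and

$$\dot y_i=(1-|\mathcal N(i)|-d_i)y_i+\sum_{j\in\mathcal N(i)}y_j.$$

For each agent other than the outputs, we write $y_i=s_it+z_i(t)$ and bound $s_i$ and $z_i$.

Idle agents and inputs have $s_i=0$ and $|z_i|\le1$. Ramp $i$ has slope $y_{u_i}(0)$ and a constant remainder, with one exception. If $u_1$ is a leader, then $y_{u_1}=e^{-t}y_{u_1}(0)$, so ramp 1 has slope zero and remainder at most $2$ in modulus. The ramp slopes therefore form the vector $HU_p^Ty(0)$.

A gate has $d+1$ neighbors, where $d=1$ for an adder. Suppose that they satisfy $|s_j|,|z_j|\le b$, with $b\ge2$. Give the gate the slope $s=\sum_js_j/d$. Then $|s|\le2b$, and its remainder obeys

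$$\dot z=-dz+\sum_jz_j-s.$$

Hence $|z|\le\max\{1,(d+3)b/d\}\le4b$.

The slopes thus follow the linear circuit, and all slopes and remainders are bounded by $b=2\cdot4^{C-6}$. The outputs integrate the output gates. For $t\ge1$ it follows that

$$\Big\|y(t)-\frac{t^2}{2\omega_o}W_pB_oHU_p^Ty(0)\Big\|_\infty\le2bt\le4^Ct.$$

Finally, for $t\ge\tau_o$,

$$e^{-\zeta t}4^Ct=2\cdot4^C\psi(t)/t\le4^C\zeta\psi(\tau_o)\le2\cdot4^C\zeta\Lambda=\chi.$$

Taking coordinate vectors for $y(0)$ proves the claim. ∎

*Proof of Theorem 1.* Agent $0$ listens to nobody and $a>0$, so it belongs to every feasible set.

(a) With $K_p=I_n$ the coordinates decouple, so let $n=1$. Block the option true of each variable whose mark lies in $S$. By hypothesis, every exact selection contains a blocked option.

For a topology $p$ of option $o$, let $H_p=\operatorname{diag}(0,1)$ if $o$ is blocked and $H_p=I_2$ otherwise. Put $\widehat M_p=W_pM_oH_pU_p^T$.

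Adding leaders decreases $\Phi_p^S$ entrywise, and $u_1\in S$ whenever $o$ is blocked. By (5), $|\psi(\tau_o)/\lambda_o-1|\le3\zeta\le\chi/2$. Since $\psi$ decreases and the entries of $M_o$ are at most $2$, Lemma 4 gives

$$0\le\Phi_p^S(t)\le\widehat M_p+2\chi\mathbf 1\mathbf 1^T\qquad\text{for all admissible }t. \tag{7}$$

For any topologies $p,p'$, the matrix $H_{p'}U_{p'}^TW_p$ is a junction. It differs from $I$ if the option of $p'$ is blocked. By (3), every product of $k\ge0$ matrices $\widehat M_p$ has norm at most $2e^{-\kappa k}$.

Expand a product of $k$ right-hand sides of (7), using $\|2\chi\mathbf 1\mathbf 1^T\|\le\kappa/16$. A term with $j$ perturbation factors has norm at most $2^{j+1}(\kappa/16)^je^{-\kappa(k-j)}$. The transition matrix over any $k$ visits therefore has norm at most

$$2(e^{-\kappa}+\kappa/8)^k\le2(1-\kappa/4)^k.$$

The dwell times are bounded, so the subsystem on $V$ is uniformly exponentially stable. Its only input is $\epsilon_0(t)=e^{-\zeta t}\epsilon_0(0)$. Hence $\epsilon(t)\to0$.

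(b) The entries of $M_o$ are at least $1/(7h^2)$, and $1-14h^2\chi\ge1-\kappa/4\ge e^{-\kappa/2}$. Lemma 4, (5) and nonnegativity give

$$\Phi_p^{\{0\}}(\tau_o)\ge e^{-\kappa/2}W_pM_oU_p^T. \tag{8}$$

Take an exact selection $(o_0,\dots,o_h)$ whose true marked variables have their marks in $F$. For each stage choose an ordered pair of distinct followers, subject to two conditions. Cyclically consecutive pairs must be disjoint, and the pair of a true marked variable must begin with its mark. This is possible because the marks are distinct and each remaining choice has to avoid at most five agents.

Let $p_j$ be a topology of option $o_j$ with inputs on pair $j$, outputs on pair $j+1$, and all other roles in $F$. It exists because $|F|\ge C$. Visit $p_0,\dots,p_h$ cyclically, with dwell times $\tau_{o_j}$. Consecutive digraphs differ, since inputs listen to agent $0$ and outputs do not. The signal is therefore admissible.

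In these topologies every leader is idle or is agent $0$. If the leaders start with zero error, their errors stay zero whatever the gains are. Each coordinate of the error then evolves by the matrices $\Phi_{p_j}^{\{0\}}$.

Start one coordinate at $U_{p_0}x$, where $x>0$ is the Perron vector of $M_{o_h}\cdots M_{o_0}$. By (8) and Lemma 2(ii), after $k$ periods it is at least $e^{k(h+1)\kappa/2}U_{p_0}x$. This is unbounded. ∎

**Remark 1.** The theorem also holds for $A=aI_n+A_0$ whenever the largest real part of an eigenvalue of $A_0$ is zero. In both parts of the proof, the transition matrix acquires the Kronecker factor $e^{tA_0}$. This factor has spectral radius one and grows at most polynomially.

### B. The Optimal Approximation Ratio

**Theorem 2.** *It is NP-hard to distinguish networks with $k^*\ge N-11$ from networks with $k^*=1$. This holds for $n=1$, unweighted acyclic topologies, and TDDT ranges with integer endpoints written in binary.*

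*Proof.* Apply Theorem 1 to a formula without marks, with $N=2h^{150}$ and $C=12$. If the formula is unsatisfiable, then $\{0\}$ is feasible and $k^*=1$. If it is satisfiable, every feasible set leaves at most eleven followers. ∎

**Remark 2.** Consider any polynomial-time method that either returns a feasible set or reports failure. Unless P = NP, there are infinitely many networks with $k^*=1$ on which it fails or selects at least $N-11$ leaders. This does not contradict [1, Proposition 2], which concerns a surrogate problem and depends on the instance. It shows that no refinement of that method has a worst-case ratio below $N-11$ for the original problem, unless P = NP.

The lower bound is tight up to the additive constant.

**Proposition 1.** *For $n=1$, with or without link weights, there is a polynomial-time algorithm with ratio $N-1$.*

*Proof.* Write $A=a$. If $a<0$, return the empty set, which is feasible. Otherwise $k^*\ge1$, because $e^{at}\mathbf 1$ is a solution when there are no leaders.

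Call agent $i$ *safe* if

$$(a-[L_p]_{ii})t+(a-[L_q]_{ii})t'<0 \tag{9}$$

for all $p\ne q$ and all admissible dwell times $t$ of $p$ and $t'$ of $q$. It suffices to check the endpoints of the ranges.

Suppose that $i$ is a follower and is not safe. All modes are Metzler for any gains. The solution starting at $\mathbf e_i$ thus satisfies

$$\epsilon_i(t)\ge\exp\int_0^t(a-[L_{\sigma(s)}]_{ii})\,ds.$$

Alternating two visits that violate (9) prevents convergence. So if no agent is safe, then $k^*=N$ and we return $\Omega$.

If $i$ is safe, return $\Omega\setminus\{i\}$, with a common gain $K\geq0$. During one visit, solutions with $\|\epsilon(0)\|_\infty\le1$ are bounded independently of $K$. Each leader therefore has $\epsilon_j(t)=e^{-Kt}\epsilon_j(0)+O(1/K)$, and its effect on agent $i$ is $O(1/K)$. Hence

$$e^{t\mathcal A_p}\to e^{(a-[L_p]_{ii})t}\mathbf e_i\mathbf e_i^T\qquad(K\to\infty),$$

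uniformly on the TDDT range. By (9), for large $K$ the transition matrices over two consecutive visits are uniform contractions. The returned set is feasible and has $N-1\le(N-1)k^*$ elements. ∎

With link weights, the two bounds meet.

**Corollary 1.** *For $n=1$ and weighted topologies, it is NP-hard to distinguish $k^*\ge N-1$ from $k^*=1$, even if all dwell times equal $1$. Unless P = NP, the optimal polynomial-time ratio for this class is exactly $N-1$.*

*Proof.* Take a formula without marks, put $N=h+2$, and define $\chi$ as in (4). By Lemma 2(i), the positive matrix $M_o+\chi I$ has two real eigenvalues. Both are at least $\chi$, and they differ by at least $2/(7h^2)$.

Interpolating the logarithm at these eigenvalues gives $\log(M_o+\chi I)=xI+x'M_o$ with $x'>0$. This matrix is Metzler and has polynomially bounded entries. Rounding it to polynomially many digits gives a rational Metzler matrix $X_o$ such that $e^{X_o}$ is entrywise within $2\chi$ of $M_o$. Let $a$ be a positive integer exceeding all row sums of all $X_o$.

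For each option $o$, of stage $j$, and each ordered pair $(u_1,u_2)$ of distinct agents in $V$, create one topology. Its links join $u_1$ and $u_2$ in both directions and lead from agent $0$ to every other agent. Choose the weights so that $aI-L_p$ equals $X_o$ on the pair and has diagonal entry $-\lceil\ln(1/\chi)\rceil-j$ on the rest of $V$. Different stages give different weighted digraphs.

Now (7) and (8) hold with $S=\{0\}$, $t=\tau_o=1$ and $W_p=U_p$. If the formula is unsatisfiable, the proof of Theorem 1(a) shows that $\{0\}$ is feasible with $K_p=a+1$. If it is satisfiable, the proof of Theorem 1(b) applies to any two followers, using the same pair at every stage. ∎

### C. Leader Selection with an Exact Test

In Theorem 2 the only candidate leader is known, and the difficulty lies in certifying it. The next result shows that selection stays hard when certification is free.

**Theorem 3.** *For every fixed $\alpha\in(0,1)$, it is NP-hard to distinguish $k^*\le N^\alpha$ from $k^*\ge(1-\alpha)N$ for the networks of Theorem 2. This holds even if the input includes a Boolean circuit that correctly decides the feasibility of every leader set.*

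*Proof.* We may assume that $\alpha$ is rational. Let $\varphi_0$ be a satisfiability instance on $s-1$ variables. Add unused variables so that $s$ is large and exceeds the total length of the clauses. With $c$ from Lemma 1, put

$$b=\lceil(c+1)\alpha^{-1}\log_2s\rceil,\qquad N=2^b+1,$$

and identify $V$ with $\{0,1\}^b$.

Encode each binary string $z$ of length less than $s$ injectively as $\bar z=z10\cdots0\in\{0,1\}^s$. Let $T_z$ be the union of $\Gamma(\bar y)$ over the nonempty prefixes $y$ of $z$. Then $1+|T_z|\le s^{c+1}\le N^\alpha$.

Call $F\subseteq V$ *bad* if $|F|>\alpha2^b$ and $F$ meets $T_z$ for every satisfying assignment $z$ of $\varphi_0$. Bad sets form an upward-closed family.

Badness can be decided in polynomial time. Indeed, let $|F|>\alpha2^b$. By Lemma 1, fewer than $4^b<N^2$ nonempty strings $z$ satisfy $T_z\cap F=\varnothing$. This property passes to prefixes. We can therefore list all such strings by appending one bit at a time, and test those of length $s-1$ against $\varphi_0$.

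By Section II-C, we obtain a marked formula that is satisfiable within $F$ exactly when $F$ is bad. Its size is at most $N^r$, where $r$ depends only on $\alpha$. Apply Theorem 1. For large $s$, every bad set has at least $C$ elements. Consequently,

$$S\text{ is feasible}\iff 0\in S\text{ and }\Omega\setminus S\text{ is not bad}.$$

This equivalence supplies the promised circuit.

If $z$ satisfies $\varphi_0$, then $\{0\}\cup T_z$ is feasible, so $k^*\le N^\alpha$. If $\varphi_0$ is unsatisfiable, every feasible set leaves at most $\alpha2^b$ followers, so $k^*\ge(1-\alpha)N$. ∎

**Remark 3.** With an exact test, trying all sets of size at most $j$ and otherwise returning $\Omega$ gives ratio $N/j$, for any constant $j\le N$. By Theorem 3, the exponent of $N$ cannot be lowered unless P = NP.

## V. EXAMPLES

The networks of Section IV have many topologies and exponentially small stability margins. This section gives two constructions that need no fine tuning.

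### A. Three Topologies with All Modes Unstable

The numerical study in [1] has three topologies, each with an unstable mode. A gap of almost linear order persists in that setting.

**Proposition 2.** *For every fixed $\alpha\in(0,1)$, it is NP-hard to distinguish $k^*\ge N^{1-\alpha}$ from $k^*=1$ with $n=1$ and three unweighted acyclic topologies. The reduction works for every $A=a\in[N^{-5},N^{-4}]$ and all TDDT ranges contained in $[6\ln N,N]$. When $k^*=1$, all three modes are unstable for the optimal leader set.*

*Proof.* Take a formula with $s$ variables and $c$ clauses. Define an automaton with a root $*$ and states $(i,j,b)$, where $1\le i\le c$, $1\le j\le s+1$ and $b\in\{0,1\}$. Its successors under a bit $z$ are as follows.

- The successors of $*$ are all states $(i,1,0)$.
- For $j\le s$, the successor of $(i,j,b)$ is $(i,j+1,b')$. Here $b'=1$ exactly when $b=1$ or the value $z$ of variable $j$ satisfies clause $i$.
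- The successor of $(i,s+1,1)$ is $*$, and $(i,s+1,0)$ has none.

A *block* has an agent $(x,q)$ for each state $x$ and each layer $q\in\mathbb Z_3$. In topology $p\in\mathbb Z_3$, agents of layer $p$ listen to nobody. Agent $(x,p+1+z)$ listens to $(x',p)$ for every $z$-successor $x'$ of $x$, or to agent $0$ if there is none. Agent $0$ listens to nobody.

If a block has $N_0$ agents, take $R=N_0^{\lceil2/\alpha\rceil}$ disjoint blocks. Then $N=RN_0+1\le R^{1+\alpha}$, so $R\ge N^{1-\alpha}$.

Consider a block without leaders, with $\epsilon_0=0$. Its transition matrix over a visit of length $t$ to topology $p$, multiplied by $e^{-at}$, describes one step of a random walk. A walker in layer $p$ stays in place. Any other walker stalls with probability at most $e^{-t}$, and otherwise moves to a uniformly chosen neighbor. It is killed on reaching agent $0$.

A product of transition matrices corresponds to reading the topologies in reverse time order. If there are no stalls, the walker moves at every step after the first, using bits determined by the signal alone.

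Suppose that the formula is unsatisfiable. Without stalls, a surviving walker reaches the root at a predetermined step among the first $s+2$. In the next $s+2$ steps, it tests a uniformly random clause against a fixed assignment. Thus its probability of surviving $2s+4\le N$ steps is at most

$$1-1/c+N\cdot N^{-6}\le1-N^{-1}+N^{-5}.$$

The factor $e^{at}$ over these visits is at most $e^{N^{-2}}$. Their transition matrix is therefore a uniform contraction in the maximum norm, and $\{0\}$ is feasible with $K_p=1$. Each mode has the eigenvalue $a>0$, since some followers listen to nobody.

Suppose that the formula is satisfiable. Repeat a satisfying assignment periodically, with one extra bit before it and one after it. Read topologies according to $p_{k+1}=p_k-1-z_k$. Consecutive topologies differ, and the sequence has period $3(s+2)$.

A walker starting at $(*,p_0)$ returns there after one period unless it stalls. For the time-reversed signal with minimal dwell times, the nonnegative period matrix thus has a diagonal entry of at least

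$$\big(e^{N^{-5}}(1-N^{-6})\big)^{3(s+2)}>1.$$

No gain affects a leaderless block when $\epsilon_0=0$. Hence every block needs a leader, and $k^*\ge R$. ∎

### B. Conservativeness Analysis

We now bound the conservativeness of the conditions in [1] without a complexity assumption. A *quadratic certificate* for $S$ consists of gains $K_p$ and matrices $Q_p\succ0$ such that

$$\Psi_p^TQ_q\Psi_p\preceq Q_p\quad(p\ne q),\qquad \Psi_p=e^{\tau_p^{\min}\mathcal A_p}. \tag{10}$$

Both algorithms of [1] rest on its conditions (14)–(17), which imply (10). In the notation of that paper, its (14) and (15) give

$$\Psi_p^TP_{p,l_p}\Psi_p\preceq e^{\eta_p\tau_p^{\min}}P_{p,0}$$

by linear interpolation of the matrices $P_{p,i}$. Its (16) and (17) then give (10) with $Q_p=P_{p,0}/\mu_p$.

**Proposition 3.** *Let $N\ge5$, $n=1$ and $A=0.99$, and let every TDDT range be $[4,5]$. For each ordered pair $(i,j)$ of distinct agents in $V$, take the topology in which all of $V$ listens to agent $0$ and $i$ also listens to $j$. Then $k^*=1$, but every set with a quadratic certificate has at least $N-1$ elements.*

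*Proof.* Agent $0$ must be a leader, both for feasibility and for (10). Take $S=\{0\}$ and $K_p=1$. The system matrix on $V$ is $-0.01I$ minus a Laplacian. It contracts the maximum norm under every signal, so $k^*=1$.

Suppose that a certificate leaves two followers $i,j$. Choose two other agents $i',j'\in V$. The plane spanned by $\mathbf e_i$ and $\mathbf e_j$ is invariant under the five topologies

$$(i',j'),\quad(j,i),\quad(i,j),\quad(j,i'),\quad(i,i'),$$

whatever the gains are. On this plane, $\Psi_{(i',j')}=e^{-0.04}I$. The other four act as $e^{-0.04}\big(e^{-4}I+(1-e^{-4})X_k\big)$, where

$$X_1(x,y)=(x,x),\quad X_2(x,y)=(y,y),\quad X_3(x,y)=(x,0),\quad X_4(x,y)=(0,y).$$

Let $|\cdot|$ be the norm that $Q_{(i',j')}$ induces on the plane. Apply (10) from $(i',j')$ to one of the other four topologies and back. This gives

$$|X_k|\le\frac{e^{0.08}+e^{-4}}{1-e^{-4}}<1.13.$$

For $v=(2,1)$ and $w=(1,2)$, every quadratic norm satisfies

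$$2|X_1v|^2+|X_3v|^2+2|X_2w|^2+|X_4w|^2=4(|v|^2+|w|^2).$$

Indeed, both sides equal $20q_{11}+32q_{12}+20q_{22}$, where $[q_{kl}]$ is the matrix of the form. However, the left side is at most $3\cdot1.13^2(|v|^2+|w|^2)$, and $3\cdot1.13^2<4$. This is a contradiction. ∎

## VI. CONCLUSION

For first-order agents on directed switching topologies with given TDDT, the best polynomial-time ratio for minimal leader selection lies between $N-11$ and $N-1$, unless P = NP. With link weights it is exactly $N-1$. An exact stability test does not lower the exponent of $N$, and quadratic certificates can demand all but one agent when one leader suffices.

Useful worst-case guarantees therefore need further structure. Undirected topologies and a prescribed switching order are two restrictions that our reductions do not cover. The exact additive constant for unweighted topologies also remains open.

## APPENDIX A

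*Proof of Lemma 2.*

*Step 1: multipliers.* Assign distinct primes $\pi\le h^2$ to the clauses. For a variable option $o$, let $\theta_o$ be the product of the primes of the clauses that it satisfies. For slack $i$ in a clause with prime $\pi$, let $\theta_o=\pi^i$. Then $1\le\theta_o\le h^6$.

For a selection put $\Theta=\theta_{o_1}\cdots\theta_{o_h}$, and let $T=\prod\pi^3$. By unique factorization, the selection is exact if and only if $\Theta=T$.

Set

$$\gamma=\frac1{50h^4},\quad \delta=\frac\gamma5,\quad \eta=\frac{\delta}{4h^6}=\frac1{1000h^{10}},\quad \xi=\eta^{h+2},\quad \kappa=\frac{\xi^2}{4(h+1)}.$$

Both $\Theta$ and $T$ are at most $h^{6h}$, so $\xi\Theta,\xi T\le\eta^2$. Define

$$\nu=\frac{\xi T}{1-\xi T},\qquad g(x)=\nu\ln x+\ln(1-\xi x)\quad(0<x<1/\xi).$$

Then $g'(T)=0$ and $g''\le-\xi^2$. As $\Theta$ is an integer, $g(\Theta)\le g(T)-\xi^2/2$ whenever $\Theta\ne T$.

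For options of stages $1,\dots,h$, put

$$G_o=\operatorname{diag}(1,\eta\theta_o),\qquad c_o=\theta_o^\nu.$$

For the option of stage $0$, put

$$G_{o_0}=(1,\eta)^T(1,-\eta),\qquad c_{o_0}=e^{\xi^2/4-g(T)}.$$

Let $E=\operatorname{diag}(1,0)$. In all cases $\|G_o-E\|\le\delta$. Since $\nu\le2\eta^2$, we also have $|\ln c_o|\le13h^2\eta^2\le\eta$.

The *factor* of a selection is

$$c_{o_0}\cdots c_{o_h}\,(1,-\eta)G_{o_h}\cdots G_{o_1}(1,\eta)^T=e^{\xi^2/4+g(\Theta)-g(T)}. \tag{11}$$

It equals $e^{(h+1)\kappa}$ for an exact selection and is at most $e^{-(h+1)\kappa}$ otherwise.

*Step 2: frames.* For $0\le j\le h$ put $k_j=j+2$ and

$$Z_j=\begin{pmatrix}k_j&-1\\1&k_j\end{pmatrix},\qquad R_j=\frac{Z_j}{\sqrt{k_j^2+1}}.$$

Let $v_j$ be the first column of the rotation $R_j$. Note that $k_j^2+1\le5h^2$. For an option $o$ of stage $j$, with indices modulo $h+1$, define

$$M_o=c_oR_{j+1}G_oR_j^T,\qquad B_o=\eta^{-2}Z_{j+1}G_oZ_j^T.$$

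Thus $\beta_o=c_o\eta^2/\sqrt{(k_{j+1}^2+1)(k_j^2+1)}$.

The entries of $R_{j+1}ER_j^T=v_{j+1}v_j^T$ are at least $1/(5h^2)$. Those of $R_{j+1}G_oR_j^T$ therefore lie in $[1/(6h^2),1+\delta]$, which gives the bounds on $M_o$. The matrix $B_o$ is positive and integral, has nonnegative determinant, and has entries at most $10^7h^{22}\le h^{50}$. All rational numbers above have polynomially many digits, and their logarithms can be evaluated in polynomial time. This proves (i).

For a selection, the rotations in $M_{o_h}\cdots M_{o_0}$ cancel up to a similarity. The product has rank one, and its nonzero eigenvalue is (11). This proves (ii).

*Step 3: mismatches.* Let $J$ be a junction. We claim that

$$0\le v_i^TJv_j\le1-\gamma\qquad\text{unless }J=I\text{ and }i=j. \tag{12}$$

The vector $Jv_j$ has norm at most one. It is a nonnegative multiple of $(k_j,1)$ if $J=I$, and of one of $(1,k_j)$, $(1,0)$, $(0,1)$ otherwise.

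Outside the excluded case, this integer vector is not parallel to $(k_i,1)$. The determinant of the two vectors then has modulus at least one, so the sine of their angle is at least $1/(5h^2)$. Its cosine is at most $1-1/(50h^4)$, which proves (12).

*Step 4: arbitrary products.* Cut the product in (3) wherever the junction differs from $I$ or the stage fails to advance by one. Call the pieces *runs*. Within a run the rotations cancel, so its product has the form $R_iXR_j^T$, where $X$ is a product of matrices $c_oG_o$. We claim that a run of length $l$ has

$$X=\varrho(E+\Delta),\qquad \|\Delta\|\le\delta,\qquad 0<\varrho\le e^{\delta-\kappa l}. \tag{13}$$

If the run avoids stage $0$, then $l\le h$ and $X=\varrho\operatorname{diag}(1,x)$, with $0\le x\le\delta$ and $\varrho\le e^{h\eta}$.

Otherwise, suppose that it visits stage $0$ exactly $b+1$ times. Since $G_{o_0}$ has rank one,

$$X=\varrho\,(1,x)^T(1,-x'),\qquad 0\le x,x'\le\eta.$$

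Here $\varrho$ is the product of at most $2h+1$ numbers $c_o$ and the factors (11) of the $b$ complete selections that follow the first visit to stage $0$. A blocked option can only be the first element of a run. These $b$ selections therefore contain no blocked option, and none of them is exact. Moreover, $l\le b(h+1)+2h+1$.

In both cases $\varrho\le e^{(2h+1)(\eta+\kappa)-\kappa l}$. Since $(2h+1)(\eta+\kappa)\le6h\eta\le\delta$ and $2\eta+\eta^2\le\delta$, (13) follows.

Between two consecutive runs stands a matrix $\tilde J=R_i^TJR_j$ with $\|\tilde J\|\le1$. By (12), $\|E\tilde JE\|\le1-\gamma$. For consecutive runs of lengths $l$ and $l'$, this gives

$$\|X'\tilde JX\|\le e^{2\delta-\kappa(l+l')}(1-\gamma+2\delta+\delta^2)\le e^{5\delta-\gamma}e^{-\kappa(l+l')}=e^{-\kappa(l+l')}.$$

Group the runs into consecutive pairs. At most one run is left over, and its norm is at most $(1+\delta)e^{\delta-\kappa l}\le2e^{-\kappa l}$. Multiplying these bounds proves (iii). ∎

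## APPENDIX B

*Proof of Lemma 3.* (i) Let $\omega$ be the product of the four entries of $B$. Each $B_{ij}/\omega$ is the reciprocal of an integer at most $Y$. Four dividers and two adders therefore compute $Bx/\omega$.

(ii) Write each entry in base $Y$ with $q$ digits. Let $\omega$ be $Y^q$ times the product of all nonzero digits, counted with multiplicity. Each nonzero digit $k$, in position $i<q$, contributes a coefficient $kY^i/\omega$. This is the reciprocal of a nonempty product of at most $5q$ integers in $[1,Y]$, so a chain of at most $5q$ dividers realizes it. There are at most $4q$ chains, and at most $4q$ adders sum them. The total is at most $20q^2+4q\le24q^2$ gates. ∎

## REFERENCES

[1] K. Chen, W. He, Y. Tang, and W. Zhang, "Leader selection in multi-agent networks with switching topologies via submodular optimization," arXiv:1912.06019, 2019.

[2] L. Ballotta *et al.*, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

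[3] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, 2014.

[4] A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019.

[5] R. Wang, X. Zhou, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576, 2021.

[6] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014.

[7] S. Pequito and G. J. Pappas, "Structural minimum controllability problem for linear continuous-time switching systems," arXiv:1507.07207, 2015.

[8] G. Zhang, Z. Liu, X. Yu, and M. Jalili, "Identifying the most influential driver nodes for pinning control of multi-agent systems with time-varying topology," arXiv:2405.18712, 2024.

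[9] W. Xiang and J. Xiao, "Stabilization of switched continuous-time systems with all modes unstable via dwell time switching," *Automatica*, vol. 50, no. 3, 2014.

[10] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Syst.*, vol. 10, 1997.

[11] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, vol. 36, 2003.

[12] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[14] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. 40th IEEE FOCS*, 1999.

[15] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," *IEEE Trans. Autom. Control*, vol. 53, no. 11, 2008.

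[16] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[17] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, 1984.

[18] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, no. 4, 2009.
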